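# HOW MUCH DISSENT CAN DECISIVENESS HIDE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluators who share one utility vector and differ only in decisiveness can produce exactly the same linked binary answers as a population containing ranking reversals. How large can the reversing fraction be? We determine its exponential order under conditionally independent logistic responses. Fix the number of stimuli and a lower bound on the nonzero utility gaps relative to the largest. With $m$ comparisons per evaluator, the largest hidden fraction at margin $\gamma\le1$ is $\exp\{-\Theta(\sqrt{\gamma mR})\}$ up to a constant factor, where $R$ is the linear rank of the laws generated by varying decisiveness. For a fixed utility vector, $R\asymp m^r$, where $r$ counts its rationally independent gaps. For a known vector satisfying a mild Diophantine condition and $K\ge2^m$ evaluators, a fixed reversing fraction becomes detectable at margins of order $1/(m\min\{R,\log K\})$. Finally, for any single bundle of comparisons, the largest neighbourhood of laws that one utility vector can reproduce has radius between $C^{-n}$ and $18\cdot3^{-n}$, where $n$ counts the forests of the comparison graph and $C$ is universal.

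## 1 INTRODUCTION

A common model of annotator variation gives everyone the same utilities and lets a personal scale control how reliably they are followed. An exact fit of this model does not establish agreement. Anonymous (2026) proves that every finite library of linked comparisons on at least three stimuli admits *Temperature Camouflage*: along a generic utility direction, a mixture of scales reproduces all nearby response laws, including some generated with a positive fraction of ranking reversals. That paper leaves the fraction and the neighbourhood unquantified and lists growing libraries as a separate problem. How far can its construction be pushed?

Our first result bounds the hidden fraction from both sides. We fix the number $N$ of stimuli and exclude arbitrarily small nonzero gaps. At the generic directions used for Temperature Camouflage, $m$ comparisons per evaluator leave room for a fraction $\exp\{-\Theta(\sqrt{\gamma m^N})\}$ to reverse a preference by margin $\gamma\le1$. No population hides more, up to constants. At any fixed direction, $m^N$ is replaced by $m^{r+1}$, where $r$ is the dimension of the utility gaps over $\mathbb Q$. For example, excluding a given constant fraction of dissent takes order $\gamma^{-1/2}$ comparisons when the apparent consensus is $(0,1,2)$, and order $\gamma^{-1/3}$ when it is $(0,1,\sqrt2)$.

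Our second result gives the number of evaluators needed to observe this difference. For a known direction satisfying a separation condition, and $K\ge2^m$, the detection boundary is obtained by capping the rank of the model at $\log K$. The lower bound covers adaptive designs, and a fixed design attains it.

Our third result measures the neighbourhood itself. For any single bundle on any number of stimuli, its best possible radius is exponentially small in the number of forests of the comparison graph, with universal constants in both bounds. If an evaluator compares each pair among five items once, no choice of direction, supports or weights gives a radius above $10^{-137}$.

## 2 SETUP AND OBSERVATION REGIME

There are $N\ge2$ stimuli and $E=\binom N2$ pairs. For utilities $v\in\mathbb R^N$ and an oriented pair $e=(i,j)$, write
$$v_e=v_i-v_j,\qquad x_e(v)=\tanh(v_e/2).$$
Each evaluator independently draws $V$ from a population $F$. Given $V$, answers lie in $\{-1,1\}$, are independent, and have means $x_e(V)$. A *bundle* is a list of comparisons, possibly with repeats, answered by one evaluator.

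Let $\mathcal P_m$ be the space of functions of $v$ that are polynomials of degree at most $m$ in the $x_e$. Write $F\equiv_mF'$ if $F$ and $F'$ have equal integrals on $\mathcal P_m$. This holds exactly when all bundles of length at most $m$ have the same laws. It also gives equal transcript laws for every adaptive protocol of depth $m$.

A *direction* is a nonconstant $s\in\mathbb R^N$. For a law $G$ on $(0,\infty)$, the *temperature mixture* $G^s$ is the law of $As$ with $A\sim G$. Outside Section 5 and its proof, we orient pairs so that $s_e\ge0$ and scale $s$ so that $\max_es_e=1$. We call $s$ *$\sigma$-regular* if every $s_e$ lies in $\{0\}\cup[\sigma,1]$. Its *ray rank* is
$$R=R_m(s)=\dim\{a\mapsto f(as):f\in\mathcal P_m\}.$$
For the library of all bundles of length at most $m$, the rank deficit of Anonymous (2026, Theorem 4.1) is $\Delta=\dim\mathcal P_m-R$.

Dissent at margin $\gamma$ and its largest hidden fraction are
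$$\mathcal S_\gamma=\{v:v_e\le-\gamma\text{ for some }e\text{ with }s_e>0\},$$
$$\rho_m(s,\gamma)=\sup\{F(\mathcal S_\gamma):F\equiv_mG^s\text{ for some }G\}.$$
The supremum places no support or moment restriction on $F$.

## 3 HIDDEN DISSENT AND THE RAY RANK

Along a ray, each observable is a sum of exponentials in the decisiveness, divided by a common weight. There are about $R$ exponents, each of size about $m$. The product $mR$ determines how quickly an observable can change as decisiveness passes through zero.

**Theorem 3.1 (Hidden fraction).** *Fix $N\ge2$ and $\sigma\in(0,1]$. There are $c,C>0$ such that, for every $\sigma$-regular $s$, every $m\ge1$ and every $0<\gamma\le1$,*
$$\exp\{-C\sqrt{\gamma mR}\}\le\rho_m(s,\gamma)\le C\exp\{-c\sqrt{\gamma mR}\}.\tag{1}$$
*The lower bound is attained by a finitely supported population whose dissenters all have utilities $-(\gamma/\sigma)s$.*

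The lower bound extrapolates from positive to slightly negative decisiveness. The upper bound must also control dissenters far from the line through $s$, where a function that is small on the ray need not be large. We construct observables $P_u$ that are small on the ray and exceed one on the entire hyperplane $v_e=\log u$. Integrating squares over $u$ gives a single nonnegative certificate for the half-space $v_e\le-\gamma$. Appendix A.3 contains the proof.

**Corollary 3.2 (Generic and arithmetic directions).** *In equation 1, $mR$ can be replaced by*

*(a) $m^N$ whenever $\Delta=0$, with constants depending only on $N$ and $\sigma$;*

*(b) $m^{r+1}$ for any fixed $s$, with constants depending on $s$, where $r=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{s_e\}$.*

*Hence, for fixed $s$ and $\rho\in(0,1)$, the least $m$ with $\rho_m(s,\gamma)\le\rho$ has order $\gamma^{-1/(r+1)}$ as $\gamma\to0$.*

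**Implication and scope.** The construction of Anonymous (2026, Corollary 3.2) uses directions with $\Delta=0$. Part (a) gives the best improvement available at such directions when they are $\sigma$-regular.

For $N\ge3$, fixed $\gamma$ and large $m$, rational directions hide far more: $e^{-\Theta(m)}$, compared with $e^{-\Theta(m^{N/2})}$. Exponent collisions therefore have two effects. They prevent a ray from matching a whole neighbourhood, as that paper shows, but they make a suitably chosen opposition easier to hide. The affine restrictions created by collisions hold on the whole line through $s$, which contains our dissenters. The constants in equation 1 are not claimed to be uniform as $\sigma\to0$.

## 4 SAMPLING BARRIER AND A MATCHING TEST

Rational rank is discontinuous in $s$, so its effect should require many evaluators to detect. Consider testing
$$H_0:F=G^s\text{ for some }G\qquad\text{against}\qquad H_1:F(\mathcal S_\gamma)\ge\rho,$$
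with $s$ known and $K$ evaluators answering at most $m$ comparisons each. Write $\langle d,v\rangle=\sum_ed_ev_e$. The upper bound uses the following condition:
$$\text{distinct values of }\langle d,s\rangle,\ d\in\{-m,\dots,m\}^E,\text{ differ by at least }e^{-\kappa m}.\tag{2}$$
With $\kappa$ depending on $s$, it holds for all $m$ when the gaps are algebraic, by Liouville's inequality. It also holds for almost every direction, by Borel–Cantelli.

**Theorem 4.1 (Fixed-risk boundary).** *Fix $N,\sigma,\kappa$, a fraction $\rho\in(0,1)$, and $\alpha,\beta>0$ with $\alpha+\beta<1$. There are $c,C,m_0>0$ such that the following holds for every $\sigma$-regular $s$, $m\ge m_0$, $K\ge2^m$ and $0<\gamma\le1$. Put*
$$\gamma_*=\max\left\{\frac1{mR},\frac1{m\log K}\right\}.$$
*If $\gamma\le c\gamma_*$, no test under any adaptive design has size at most $\alpha$ and power at least $1-\beta$ throughout $H_1$. If $\gamma\ge C\gamma_*$ and condition 2 holds, one fixed bundle supports such a test.*

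The first term comes from exact camouflage. For the second, a certificate using $n$ exponents can be built with coefficients of size $e^{O(n)}$, so the sample supports about $\log K$ exponents. Conversely, matching that many exponents brings the data laws close in total variation. Appendix A.4 contains the proof.

**Implication and scope.** When $\log K\asymp m$, the boundary has order $m^{-2}$ for every direction covered by the theorem. Reaching order $m^{-(r+1)}$ requires $\log K\gtrsim m^r$. The impossibility statement also applies to tests of the larger shared-order null, which contains $H_0$. The positive statement concerns $H_0$ only.

## 5 THE SIZE OF THE CAMOUFLAGE NEIGHBOURHOOD

The populations in Section 3 are designed to hide. Anonymous (2026, Theorem 3.1) makes a stronger local claim: around a suitable temperature mixture, every nearby law is matched along the same direction. We now measure how near it must be.

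View a bundle $B$ as a multigraph with one edge per comparison. Let $n(B)$ count its acyclic edge sets, including the empty set.

**Theorem 5.1 (Forest law).** *There is a universal $C>1$ such that the following holds for every nonempty bundle $B$, with $n=n(B)$.*

*(a) For every $s$, every $G_0$ and every $18\cdot3^{-n}<\rho\le1$, there is a vector $v$ such that no $G^s$ reproduces the law of $B$ under $(1-\rho)G_0^s+\rho\delta_v$.*

*(b) There are a direction $s$ without ties and an $n$-point law $G_0$ with the following property. Any population whose law on $B$ is within total variation $C^{-n}$ of that of $G_0^s$ is matched exactly by some $G^s$, where $G$ has the same support as $G_0$.*

Part (a) uses a reflection symmetry that the exponents have in every direction. Part (b) needs a direction that spreads the exponents of an arbitrary graph. We obtain one by repeatedly contracting an edge that a uniform random forest is unlikely to contain. Appendix A.5 contains the proof.

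**Implication and scope.** Round robins on four and five items have $38$ and $291$ forests. Their radii are below $1.4\times10^{-17}$ and $10^{-137}$. Part (a) also applies to any library containing $B$.

For fixed $N$, repeating a spanning tree shows that the depth-$m$ library has radius $e^{-\Omega(m^{N-1})}$. When $N\ge3$, this is much smaller than the fraction hidden in Corollary 3.2(a). As in the original theorem, the matching direction is held fixed.

## 6 RELATED WORK

The closest work is Anonymous (2026), which extends the local unrestrictedness result of Haberman (2005). We take from it the model, the exponential coordinates, the rank deficit and matching by barycentric weights. Its detection rates concern local alternatives under fixed libraries. Our bounds quantify the camouflage as the design grows.

The distinction between scale and taste heterogeneity is long-standing in discrete choice (Fiebig et al., 2010; Hess & Rose, 2012). With two stimuli, our model is a binomial mixture, and the order in Theorem 3.1 is that of classical Chebyshev extrapolation. Tian et al. (2017) and Kania et al. (2025) study estimation and testing for binomial mixtures. Aiyer & Shao (2026) show that logarithmically many repeats are necessary and sufficient to rank by average utility. Like these papers, we obtain lower bounds by moment matching (see Wu & Yang, 2016). The dependence on rational rank appears only when different pairs are linked.

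Newman (1976) showed that the sum of the exponents governs derivatives of Müntz polynomials. Lemmas A.3 and A.4 adapt his contour argument; see Erdélyi (2003) for related estimates. Coman & Poletsky (2010) and Kadyrov & Lawrence (2014) bound a polynomial on a polydisk by its size on a compact exponential curve, with Diophantine conditions on the exponents. Theorem 5.1 requires a related coefficient bound on a half-line, uniform over graphs. Theorem 3.1 additionally requires a globally nonnegative function that is large on a whole half-space.

## 7 IMPLICATIONS, LIMITATIONS, AND CONCLUSION

**What follows for preference learning.** If all depth-$m$ laws agree with a temperature mixture along a regular direction, equation 1 bounds the dissent in every compatible population. At fixed margin, this bound decreases at least exponentially in $m$. Theorem 4.1 shows that the additional gain at irrational directions requires very large samples.

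**Scope of the results.** All statements assume logistic responses and conditional independence. The constants in the exponents are not matched. We do not determine the boundary for $K<2^m$, or the behaviour when nonzero gaps shrink with $m$.

Within this model, two counts determine the extent of Temperature Camouflage. The number of forests controls which perturbations can all be matched, and the ray rank controls how much dissent can be hidden.

## A PROOFS

We first convert observables to exponential sums and then prove the theorems in order. Write $\|f\|_s=\sup_{a\ge0}|f(as)|$ and $\|g\|=\sup_{a\ge0}|g(a)|$. In Appendices A.1–A.3, constants depend only on $N$ and $\sigma$ unless stated otherwise.

Table 1: Proof dependencies.

| Result | Main proof step |
|---|---|
| Hidden population | Extrapolate to negative decisiveness (Lemma A.3). |
| Limit on all populations | Turn localized approximants into a sum of squares (Proposition A.6). |
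| Sampling boundary | Run both arguments with about $\log K$ exponents. |
| Forest law | Reflect exponents; separate them by contraction (Lemma A.7). |

### A.1 Exponential coordinates

For nonnegative integers $(k_e)$, let $Z(v)=\prod_e\cosh(v_e/2)^{2k_e}$. Then $Z\ge1$, and
$$Z(v)=\sum_d\pi_de^{-\langle d,v\rangle}$$
for probability weights $\pi_d$ on the integer box $|d_e|\le k_e$. For $d$ in this box,
$$\varphi_d(v):=\frac{e^{-\langle d,v\rangle}}{Z(v)}=\prod_e(1-x_e)^{k_e+d_e}(1+x_e)^{k_e-d_e}.\tag{3}$$
These products span the polynomials of degree at most $2k_e$ in each $x_e$.

**Lemma A.1 (Counting exponents).** *Let $\nu_k$ count the values of $\langle d,s\rangle$ on $\{-k,\dots,k\}^E$. Then $R\ge m+1$ and $c\nu_m\le R\le\nu_m$.*

*Proof.* The powers of $\tanh(a/2)$ give the first bound. Equation 3 and independence of distinct exponentials give $\nu_{\lfloor m/2E\rfloor}\le R\le\nu_m$. The larger box is covered by boundedly many translates of the smaller, and translation preserves the number of values. □

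Taking every $k_e=m$, define
$$W=m\sum_es_e\in[m,Em],\qquad\omega(a)=Z(as)e^{-2Wa}.$$
Since $1\le Z(as)\le e^{W|a|}$, we have $\omega\le1$ on $[0,\infty)$ and $\omega\ge1$ on $(-\infty,0]$. Every $f\in\mathcal P_m$ can be written as $\sum_dc_d\varphi_d$, and then
$$f(as)\omega(a)=\sum_dc_de^{-(2W+\langle d,s\rangle)a}.\tag{4}$$
This sum has at most $\nu_m$ distinct exponents, all in $[W,3W]$.

### A.2 Estimates for exponential sums

For finite $\Lambda\subset(0,\infty)$, let $\mathcal M(\Lambda)=\operatorname{span}\{e^{-\lambda a}:\lambda\in\Lambda\}$ and put
$$\Sigma=\sum_\lambda\lambda,\qquad\Phi(p)=\prod_\lambda\frac{p-\lambda}{p+\lambda},\qquad\Xi=\sum_\lambda\prod_{\mu\ne\lambda}\frac{\lambda+\mu}{|\lambda-\mu|}.$$
We use the Müntz–Szász formula (Borwein & Erdélyi, 1995, Section 4.2): for $z>0$, the distance from $e^{-za}$ to $\mathcal M(\Lambda)$ in $L^2(0,\infty)$ equals $|\Phi(z)|/\sqrt{2z}$. The next lemma records two classical consequences.

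**Lemma A.2 (Approximation and coefficients).**

*(i) For $z>0$, some $g\in\mathcal M(\Lambda)$ satisfies $\|e^{-z\cdot}-g\|\le|\Phi(z)|$.*

*(ii) If $g=\sum_\lambda c_\lambda e^{-\lambda a}$ has distinct exponents in $[0,L]$, then $|c_\lambda|\le\sqrt2\,\|g\|\prod_{\mu\ne\lambda}4L/|\lambda-\mu|$.*

*Proof.* Let $r$ be the optimal $L^2$ residual. The function $2z\int_0^\infty e^{-zb}r(a+b)\,db$ has the form $e^{-za}-g(a)$, and Cauchy–Schwarz gives (i).

For (ii), the $L^2$ norm of $e^{-La}g(a)$ is at most $\|g\|/\sqrt{2L}$. The distance formula bounds it below by $|c_\lambda|(4L)^{-1/2}\prod_{\mu\ne\lambda}|\lambda-\mu|/(4L)$. □

The following circle estimate is Newman's. Let $T>\max\Lambda$. On $|p-T|=T$ we have $|p|^2=2T\operatorname{Re}p$, so
$$\frac{|p-\lambda|^2}{|p+\lambda|^2}=\frac{|p|^2(1-\lambda/T)+\lambda^2}{|p|^2(1+\lambda/T)+\lambda^2}\ge\frac{T-\lambda}{T+\lambda}.$$
Together with $\Phi(-p)=1/\Phi(p)$, this gives
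$$|\Phi|\ge\Phi(T)^{1/2}\ \text{ on }|p-T|=T,\qquad|\Phi|\le\Phi(T)^{-1/2}\ \text{ on }|p+T|=T.\tag{5}$$
Also $\Phi(T)\le e^{-2\Sigma/T}$, and $\Phi(T)\ge e^{-3\Sigma/T}$ if $T\ge2\max\Lambda$.

**Lemma A.3 (Extrapolation).** *If $\Lambda\subset(0,3W]$ has at most $n$ elements, $g\in\mathcal M(\Lambda)$ and $t>0$, then*
$$|g(-t)|\le\exp\{48(\sqrt{nWt}+Wt)\}\,\|g\|.$$

*Proof.* Normalize $\|g\|=1$ and take $T=3\sqrt{nW/t}+6W$. The Laplace transform $\widehat g(p)=\sum_\lambda c_\lambda/(p+\lambda)$ is bounded by $1/\operatorname{Re}p$ in the right half-plane. Thus $|p^2\widehat g(p)|\le2T$ on $|p-T|=T$.

The rational function $p^2\widehat g(p)/\{(p-T)\Phi(p)\}$ has all its poles inside this circle and is bounded at infinity. By equation 5 and the maximum principle, its modulus outside is at most $2\Phi(T)^{-1/2}$. On $|p|=2T$ we have $|\Phi(p)|\le1/\Phi(2T)$, and therefore
$$|\widehat g(p)|\le\frac3{2T}e^{3\Sigma/T}.$$

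Put $y=2Tt$, which is at least $3\Sigma/T$. Then
$$|g(-t)-g(0)|=\left|\frac1{2\pi i}\oint_{|p|=2T}\widehat g(p)(e^{-pt}-1)\,dp\right|\le3e^y(e^y-1)\le e^{4y}-1.$$
Finally, $4y=24\sqrt{nWt}+48Wt$. □

**Lemma A.4 (Localized approximation).** *For $z>2\max\Lambda$, there is $g_z\in\mathcal M(\Lambda+\Lambda)$ whose absolute coefficients sum to at most $\Xi^2$ and which satisfies*
$$|e^{-za}-g_z(a)|\le\frac{8e^{-2\Sigma/z}}{1+za}\qquad(a\ge0).$$

*Proof.* Put $y=z/2$ and
$$r(a)=\frac{\Phi(y)}{2\pi i}\oint_{|p+y|=y}\frac{\Phi(p)e^{pa}}{p+y}\,dp.$$
The residues at $-y$ and at the points $-\lambda$ give $r=e^{-ya}-g$ with $g\in\mathcal M(\Lambda)$. Because $2\lambda\Phi(y)/(y-\lambda)\le1$, the absolute coefficients of $g$ sum to at most $\Xi$. Equation 5 and $1-\cos\theta\ge2\theta^2/\pi^2$ yield
$$|r(a)|\le\frac{\Phi(y)^{1/2}}{2\pi}\int_{-\pi}^{\pi}e^{-ya(1-\cos\theta)}\,d\theta\le e^{-\Sigma/y}\min\{1,(ya)^{-1/2}\}.$$
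Take $g_z=g^2$. Its error is $r(2e^{-ya}-r)$, whose modulus is at most $4e^{-\Sigma/y}/(1+ya)$. □

**Lemma A.5 (Finite representation).** *Let $L$ be a linear functional of norm at most $M$ on a finite-dimensional space of bounded functions on $(0,\infty)$, with the supremum norm. For every $M'>M$, it is represented by a finitely supported signed measure of variation at most $M'$.*

*Proof.* By the bipolar theorem, the absolutely convex hull of the point evaluations is dense in the dual unit ball. A convex set in finite dimensions contains the interior of its closure. This hull therefore contains $L/M'$. □

### A.3 Proof of the hidden-fraction bounds

**Lower bound in Theorem 3.1.** Put $t=\gamma/\sigma$. Since $\gamma\le1$ and $m\le R$, we have $Wt\le C\sqrt{\gamma mR}$. Equation 4 and Lemmas A.1 and A.3 give
$$|f(-ts)|\le M\|f\|_s\quad(f\in\mathcal P_m),\qquad M=\exp\{C\sqrt{\gamma mR}\}.$$
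Lemma A.5 supplies $\mu=\mu_+-\mu_-$, of variation at most $2M-1$, with $f(-ts)=\int f(as)\,d\mu(a)$.

Let $M_\pm$ be the masses of $\mu_\pm$. Taking $f=1$ shows $M_+=1+M_-$, so $M_+\le M$. Define
$$F=\frac{\delta_{-ts}+\mu_-^s}{1+M_-},\qquad G=\frac{\mu_+}{M_+},\tag{6}$$
where $\mu_-^s$ is the image of $\mu_-$ under $a\mapsto as$. Then $F\equiv_mG^s$ and $F(\mathcal S_\gamma)=1/M_+\ge1/M$. □

For the upper bound, define
$$\Gamma_k=\{\langle d,s\rangle:d\in\{k,\dots,2k\}^E\}\subset[k,2Ek].$$

**Proposition A.6 (Half-space certificate).** *There is an integer $C_0=C_0(N,\sigma)$ with the following property. Let $s_{e_*}\ge\sigma$ and $k\ge1$, let $\Lambda\subset\Gamma_k$ have $n\ge k$ elements, and let $1/(kn)\le\gamma\le1$. Then some $f\in\mathcal P_{C_0k}$ satisfies*
$$f\ge0\text{ everywhere},\qquad f\ge1\text{ on }\{v_{e_*}\le-\gamma\},\qquad\|f\|_s\le Ce^{-c\sqrt{\gamma kn}}.$$
*It can be written as a polynomial in the $x_e$ whose absolute coefficients sum to at most $e^{Cn}\Xi^4$.*

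*Proof.* **Step 1: approximate powers of the odds.** In equation 3, take $k_{e_*}=\ell:=\lceil24E/\sigma\rceil k$ and all other $k_e=4k$. For each $j\ge1$,
$$e^{-jv_{e_*}}=\sum_d\pi_d\frac{e^{-\langle d,v\rangle-jv_{e_*}}}{Z(v)}.$$
Keep each term with $d_{e_*}+j\le\ell$, since it is a multiple of one of the $\varphi$'s.

In any other term, $d_{e_*}+j\ge\max\{\ell,j-\ell\}\ge(j+\ell)/3$. The other coordinates contribute less than $4Ek\le\sigma\ell/6$ in absolute value to its ray exponent $z=\langle d,s\rangle+js_{e_*}$. Hence
$$2\max\Lambda\le\sigma(j+\ell)/6<z\le2(j+\ell).$$
Each exponent of the approximant $g_z$ in Lemma A.4 equals $\langle d',s\rangle$ for some $d'\in\{2k,\dots,4k\}^E$. Replace the numerator of the term by the corresponding combination of the functions $e^{-\langle d',v\rangle}$.

The result is a combination $h_j$ of the $\varphi_d$ with absolute coefficient sum at most $\Xi^2$. Put $r_j=e^{-jv_{e_*}}-h_j$. Since $Z\ge1$ and $\Sigma\ge kn$,
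$$|r_j(as)|\le\frac{C\varepsilon_j}{1+ja}\quad(a\ge0),\qquad\varepsilon_j=e^{-kn/(j+\ell)}.\tag{7}$$

**Step 2: fix the value on each hyperplane.** Write $x=x_{e_*}$. For $0\le u<1$, set
$$P_u=(1-x)-\{(1+x)-u(1-x)\}\sum_{j\ge1}u^{j-1}h_j.$$
The $h_j$ are bounded in a fixed finite-dimensional space, so the series converges and can be differentiated termwise. If $v_{e_*}<0$, the expression in braces vanishes at $u=e^{v_{e_*}}$. At that value, $P_u(v)=1-x>1$, whatever the other coordinates of $v$. With $u_0=e^{-\gamma}$, it follows that
$$|P_0(v)|+\int_0^{u_0}|\partial_uP_u(v)|\,du\ge1\qquad\text{whenever }v_{e_*}\le-\gamma.\tag{8}$$

**Step 3: bound the family on the ray.** There $e^{-v_{e_*}}=(1-x)/(1+x)\le1$. Summing the geometric series gives
$$P_u=\{(1-u)+(1+u)x\}\sum_{j\ge1}u^{j-1}r_j.$$
Differentiate this identity and use equation 7 with $0\le x\le a/2$. The denominator $1+ja$ absorbs the factor $(j-1)x$. For some $C\ge1$,
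$$\|P_0\|_s\le b_0:=C\varepsilon_1,$$
$$\|\partial_uP_u\|_s\le b(u):=C\varepsilon_1+C\sum_{j\ge2}\varepsilon_ju^{j-2}\{1+j(1-u)\}.$$
For $j\ge2$,
$$\int_0^{u_0}u^{j-2}\{1+j(1-u)\}\,du=u_0^{j-1}\left(1-u_0+\frac2{j-1}\right)\le\frac Cje^{-\gamma j/2}.$$
Consequently,
$$\bar b:=b_0+\int_0^{u_0}b(u)\,du\le C\sum_{j\ge1}\frac1j\exp\left\{-\frac{\gamma j}2-\frac{kn}{j+\ell}\right\}.$$

The terms with $j<\ell$ sum to at most $\ell e^{-kn/(2\ell)}\le Ce^{-cn}$, and $n\ge\sqrt{\gamma kn}$. For $j\ge\ell$, use $j+\ell\le2j$ together with
$$\frac{\gamma j}4+\frac{kn}{4j}\ge\frac{\sqrt{\gamma kn}}2,\qquad\frac1je^{-kn/(4j)}\le\frac4{kn},\qquad\sum_{j\ge1}e^{-\gamma j/4}\le\frac4\gamma.$$
These terms sum to at most $16(\gamma kn)^{-1}e^{-\sqrt{\gamma kn}/2}$. Thus $\bar b\le Ce^{-c\sqrt{\gamma kn}}$.

**Step 4: integrate squares.** Define
$$f=\bar b\left\{\frac{P_0^2}{b_0}+\int_0^{u_0}\frac{(\partial_uP_u)^2}{b(u)}\,du\right\}.$$
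This is a nonnegative polynomial of degree at most $4\sum_ek_e+2\le C_0k$. Cauchy–Schwarz and equation 8 give $f\ge1$ on the half-space. Step 3 gives $\|f\|_s\le\bar b^2$.

The absolute coefficient sum in the variables $x_e$ is submultiplicative, and is at most $e^{Ck}$ for each $\varphi_d$. For $P_0$, and for $\partial_uP_u$ with $u\le u_0$, it is therefore at most $\gamma^{-2}e^{Ck}\Xi^2$. The last assertion follows from $b_0,b(u)\ge e^{-n}$, $\bar b\le C$ and $\gamma^{-1}\le n^2$. □

**Upper bound in Theorem 3.1.** Take $k=\lfloor m/C_0\rfloor$ and $\Lambda=\Gamma_k$. A pair with unit gap gives $n\ge k+1$. Covering boxes as in Lemma A.1 gives $n\ge cR$.

If $k=0$ or $\gamma kn<1$, then $\gamma mR$ is bounded and the claim follows by enlarging $C$. Otherwise, for $F\equiv_mG^s$, Proposition A.6 gives
$$F(v_{e_*}\le-\gamma)\le\int f\,dF=\int f\,dG^s\le Ce^{-c\sqrt{\gamma mR}}.$$
Sum over the pairs with positive gap. □

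**Proof of Corollary 3.2.** The box $\{-k,\dots,k\}^E$ generates order $(k+1)^{N-1}$ distinct linear forms $\langle d,\cdot\rangle$. Equation 3 therefore gives $\dim\mathcal P_m\asymp m^{N-1}$, proving (a).

For (b), the gaps generate a group isomorphic to $\mathbb Z^r$, so $\nu_m\le C_sm^r$. Choosing $r$ rationally independent gaps gives $\nu_m\ge(2m+1)^r$. Apply Lemma A.1. The final assertion follows because the lower bound in equation 1 tends to one as $\gamma m^{r+1}\to0$, while the upper bound tends to zero as $\gamma m^{r+1}\to\infty$. □

### A.4 Proof of the sampling boundary

**Lower bound in Theorem 4.1.** If $R\le\log K$ and $c$ is small, Theorem 3.1 supplies members of $H_0$ and $H_1$ with identical data laws.

Otherwise, choose any set $\Lambda\subset[W,3W]$ of $n=\lceil10\log K\rceil$ points, and put $t=\gamma/\sigma$. Fix $\eta\in(0,1)$ with $1/(1+\eta)\ge\rho$. Taking $c$ small makes $nWt$ as small as desired. Lemmas A.3 and A.5 then give a measure $\widetilde\mu$ on $(0,\infty)$, of variation at most $1+\eta$, that represents evaluation at $-t$ on $\mathcal M(\Lambda)$.

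For $z\in[W,3W]$ we have $|\Phi(z)|\le2^{-n}$. Translating Lemma A.2(i) shows that $e^{-za}$ is within $e^{3Wt}2^{-n}\le2^{1-n}$ of $\mathcal M(\Lambda)$, uniformly on $[-t,\infty)$. Hence
$$\left|\int e^{-za}\,d\widetilde\mu-e^{zt}\right|\le\tau:=6\cdot2^{-n}.$$

Let $d\mu=\omega\,d\widetilde\mu/\omega(-t)$, which also has variation at most $1+\eta$. Suppose $f$ is a product of at most $m$ factors $(1\pm x_e)/2$. Its coefficients in equation 4 can be taken nonnegative, and they sum to $f(0)\le1$. Thus
$$\left|\int f(as)\,d\mu-f(-ts)\right|\le\tau.$$
The empty product gives $|M_+-M_--1|\le\tau$, so $M_-\le(\eta+\tau)/2\le\eta$ for large $m_0$. Equation 6 now defines $F\in H_1$ and $G^s\in H_0$ whose integrals of each such $f$ differ by at most $2\tau$.

Given the past and the design's randomization, the next evaluator's transcript laws therefore differ by at most $2^m\tau$ in total variation. Coupling evaluators successively bounds the distance between the full experiments by $K2^m\tau\le6K^22^{-n}$. For large $m_0$, this is below $1-\alpha-\beta$. □

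**Upper bound in Theorem 4.1.** Let $k=\lfloor c_1m\rfloor$, with $c_1$ small and $m_0$ large enough that $k\ge1$. Varying the coordinate of a unit-gap pair expresses $\Gamma_k$ as a union of progressions $\{\lambda,\lambda+1,\dots,\lambda+k\}$. A maximal disjoint family of $q_0$ such progressions meets all of them, so $|\Gamma_k|\le(3k+1)q_0$.

Let $\Lambda$ be the union of
$$q=\min\{q_0,\lceil c_1(\log K)/m\rceil\}$$
members of this family. Since $K\ge2^m$, its size $n=q(k+1)$ satisfies
$$c_2\min\{R,\log K\}\le n\le6c_1\log K,$$
where $c_2>0$ depends on $c_1$ and $N$.

To bound $\Xi$, fix $\lambda\in\Lambda$. Its distances to the other points of its own progression have product at least $k!/2^k$. In any other progression, remove the nearest point on each side of $\lambda$. The remaining distances have product at least $(k-1)!/2^k$, and each removed distance is at least $e^{-\kappa m}$ by condition 2. All numerators in $\Xi$ are at most $4Ek$. Hence
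$$\Xi\le n\exp\{Cqk+2\kappa(q-1)m\}\le K^{C'c_1},$$
with $C'$ independent of $c_1$. Choose $c_1$ so that $e^{Cn}\Xi^4\le K^{1/4}$ in Proposition A.6 and $EC_0k\le m$.

Let $f_*$ be the sum of the certificates over all pairs with positive gap. When $\gamma/\gamma_*$ is sufficiently large, its mean is at most $\rho/3$ under $H_0$ and at least $\rho$ under $H_1$.

Ask every pair $C_0k$ times. Replacing each monomial of $f_*$ by a product of answers from distinct occasions gives an unbiased statistic bounded by $EK^{1/4}$. Its sample mean has variance at most $E^2K^{-1/2}$. Reject when this mean exceeds $2\rho/3$. Chebyshev's inequality gives both error bounds for large $m_0$. □

### A.5 Proof of the forest law

Let $B$ have $m$ comparisons with signed incidence vectors $\mathbf b_1,\dots,\mathbf b_m$, and let $\mathcal D$ be the set of their subset sums. Reversing an orientation only translates $\mathcal D$. Up to translation, its elements are the score vectors of the orientations of $B$. The number of score vectors of a multigraph equals its number of forests (Stanley, 1980; Kleitman & Winston, 1981), so $|\mathcal D|=n$.

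Each answer pattern has conditional probability
$$q_d(v)=\frac{e^{-d\cdot v}}{\prod_i(1+e^{-\mathbf b_i\cdot v})}$$
for some $d\in\mathcal D$, and every $d$ occurs. Given $s$, orient the comparisons so that $\mathbf b_i\cdot s\ge0$. The exponents $s\cdot d$ then lie in $[0,L]$, where $L=\sum_i\mathbf b_i\cdot s$. They include both endpoints and are symmetric under $\lambda\mapsto L-\lambda$. On the ray, the denominator lies in $[1,2^m]$.

**Proof of Theorem 5.1(a).** Suppose first that $s\cdot d=s\cdot d'$ for distinct $d,d'\in\mathcal D$. Then $q_d-q_{d'}$ vanishes on the ray, and any $v$ at which it is nonzero proves the claim.

Otherwise, every $\mathbf b_i\cdot s$ is positive. Let $\Lambda$ consist of the $n-2$ exponents in $(0,L)$. Writing $u=\lambda/L$ and using the symmetry,
$$\Phi(L)^2=\prod_{\lambda\in\Lambda}\frac{1-u}{1+u}\cdot\frac u{2-u}=\prod_{\lambda\in\Lambda}\frac{u(1-u)}{2+u(1-u)}\le9^{2-n}.$$
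Lemma A.2(i) gives a combination $f=\sum_dc_dq_d$ with coefficient one at exponent $L$ and $\|f\|_s\le3^{2-n}$. As $t\to\infty$, that term dominates, so $f(-ts)\to1$. Matching the contamination at $v=-ts$ would require
$$\rho f(-ts)=\int f\,dG^s-(1-\rho)\int f\,dG_0^s\le18\cdot3^{-n},$$
which fails for large $t$. □

**Lemma A.7 (A separating direction for every graph).** *There is a direction $s$ with $L\le1/2$ such that, for a universal $C$ and every $d\in\mathcal D$,*
$$\sum_{d'\ne d}\log\frac2{|s\cdot(d-d')|}\le Cn.$$

*Proof.* Start with $H_0=B$ and $n_0=n$. Suppose $H_{k-1}$ has an edge, and choose one of its forests uniformly. A forest has fewer edges than $H_{k-1}$ has non-isolated vertices. Some non-isolated vertex therefore has expected forest degree below two. Let $D_k$ be its degree in $H_{k-1}$ and $S_k$ the set of stimuli merged into it.

One of its edges, $e_k$, belongs to the forest with probability $p_k\le2/D_k$. Also $p_k\le1/2$, since deleting $e_k$ from a forest leaves a forest. Contract $e_k$ and discard loops to obtain $H_k$, which has $n_k=p_kn_{k-1}$ forests. Continue until no edge remains.

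Put $\ell_k(d)=\sum_{i\in S_k}d_i$. On $\mathcal D$, this takes integer values in an interval of length $D_k$. Summing coordinates over merged vertices maps $\mathcal D$ onto the corresponding set for $H_k$, of size $n_k$. The kernel of this linear map is spanned by the incidence vectors of $e_1,\dots,e_k$. On these vectors, $\ell_1,\dots,\ell_k$ form a triangular matrix with diagonal entries $\pm1$. Thus at most $n_k$ elements of $\mathcal D$ share any given values of $\ell_1,\dots,\ell_k$. At the last stage $n_k=1$, so these functionals separate $\mathcal D$.

Define
$$\theta_0=1,\qquad\theta_k=\frac{\theta_{k-1}}{3D_k},\qquad s=\sum_{k\ge1}\theta_k\mathbf 1_{S_k}.$$
Then $\sum_{i>k}\theta_iD_i\le\theta_k/2$, and in particular $L\le1/2$. If $d'$ first differs from $d$ in $\ell_k$, by absolute amount $j$, then $|s\cdot(d-d')|\ge\theta_kj/2$. There are at most $2n_k$ such $d'$. The required sum is therefore at most
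$$\sum_k2n_k\sum_{j=1}^{D_k}\log\frac{12D_k}{\theta_{k-1}j}\le\sum_k2n_kD_k\log\frac{12e}{\theta_{k-1}}\le4\sum_kn_{k-1}\log\frac{12e}{\theta_{k-1}}.$$

Write $y_k=n_k/n\le2^{-k}$. Since $3D_k\le6/p_k\le p_k^{-4}$, we have $1/\theta_k\le y_k^{-4}$. Using $y\log(1/y)\le\sqrt y$, the last expression is at most
$$4n\sum_{k\ge0}\{2^{-k}\log(12e)+4\cdot2^{-k/2}\}\le Cn.\qquad\square$$

**Proof of Theorem 5.1(b).** Take $s$ from Lemma A.7. A small perturbation and rescaling remove ties while preserving its conclusions, with a larger universal constant. Lemma A.2(ii), the denominator bound and $m<n$ give
$$\max_d|c_d|\le M\Big\|\sum_dc_dq_d\Big\|_s,\qquad M=e^{Cn}.\tag{9}$$
In particular, the vectors $q(as)=(q_d(as))_d$, $a>0$, span $\mathbb R^n$. Choose $a_1,\dots,a_n>0$ so that their absolute determinant is at least half its supremum.

Let $w_i(q)$ be the coordinates of $q$ in this basis. Cramer's rule gives $|w_i(q(as))|\le2$. By equation 9, the coefficients of the linear form $w_i$ are at most $2M$ in absolute value.

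Let $G_0$ be uniform on the $a_i$. If a population's law is within total variation $\tau$ of that of $G_0^s$, then its vector $q=\int q(v)\,dF$ satisfies
$$|w_i(q)-1/n|\le4M\tau.$$
These weights are positive when $\tau<1/(4nM)$. They sum to one because every bundle law has total mass one. Hence $G=\sum_iw_i(q)\delta_{a_i}$ reproduces every answer probability. Since $4nM<C^n$ for a universal $C$, the theorem follows. □
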